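\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\M}{\mathcal M}
\newcommand{\RR}{\mathcal R}
\newcommand{\DD}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\e}{\mathbf e}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Distribution-Free Inference for Scale Mixture Models\\ and the Brjuno Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a completely arbitrary distribution function from a scale mixture with known mixing law. The difficult case is that of a Mellin transform which is not separated from zero, as is typical for discrete laws. We prove that almost every law with a given finite support nevertheless admits an unbiased estimator obeying a Dvoretzky -- Kiefer -- Wolfowitz inequality. The same holds for wide classes of countable and mixed laws. The exceptions can be arithmetic in nature. For non-degenerate laws on the numbers $a^kb^l$ we determine the exact order of the minimax risk: it is $n^{-1/2}$ times a truncated Brjuno-type sum built from the continued fraction of $\log b/\log a$. This gives a necessary and sufficient condition for the parametric rate. We also find the worst possible rate exponent for laws with $K$ atoms.
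\end{abstract}

\section{Introduction}

This paper concerns the multiplicative mixture model
\begin{equation}\label{model}
X=Y\eta,
\end{equation}
in which $Y$ and $\eta$ are independent and positive, with distribution functions $F$ and $G$. The function $G$ is known, and $F$ is to be estimated from independent copies $X_1,\dots,X_n$ of $X$. If $\eta=1$, the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) guarantees the uniform accuracy $n^{-1/2}$ with no assumption on $F$. We ask for which $G$ this guarantee survives, and what replaces it when it fails. By taking logarithms, all our results apply to additive errors as well.

Model \eqref{model} includes multiplicative censoring (Vardi, 1989). For absolutely continuous laws it has been treated with the Mellin transform by Belomestny and Goldenshluger (2020) and Brenner Miguel and Phandoidaen (2022), among others. Our starting point is the work of Belomestny, Morozova and Panov (2022), who allow $\eta$ to be discrete. With $\M[G](z)=\E[\eta^{z-1}]$, they obtain the parametric rate at a fixed point if $|\M[G]|$ is separated from zero on a line $\Re z=u<1$. Their argument needs a density of $Y$, an integrable Mellin transform of $F$, and the moment $\E[Y^{2(u-1)}]$. For $\eta$ uniform on $\{1,2,3\}$, for example, it needs a negative moment of order greater than $1.57$.

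For additive errors, parametric rates for distribution functions were found by Hall and Lahiri (2008), Dattner et al.\ (2011) and S\"ohl and Trabs (2012), under smoothness of $F$ and a lower bound on the characteristic function of the error. Belomestny and Goldenshluger (2021) estimate smooth densities when the zeros of this function form finitely many arithmetic progressions, and show that moment conditions are then needed. Arbitrary $F$ have been considered more recently. Kaiser (2025a,b) gives inversion formulas by Neumann series, and unbiased estimators under restrictions on the supports. Mynbaev et al.\ (2026) prove consistency at the continuity points of any $F$ when the characteristic function has no zeros; their rates require local regularity and a tail bound. None of these works gives a rate that is uniform over all $F$.

Here nothing is assumed about $F$. We study the minimax risks
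\[
\RR_n(G):=\inf_{\widehat F}\sup_F\E\sup_{x>0}|\widehat F(x)-F(x)|,\qquad
\RR_n^\circ(G):=\inf_{\widehat F}\sup_F\E|\widehat F(1)-F(1)|,
\]
where $F$ runs over all distribution functions on $(0,\infty)$. Clearly $\RR_n^\circ\le\RR_n$. Let $\DD$ be the set of those $G$ for which there are a bounded right-continuous function $h$ and a constant $c>0$ such that
\begin{equation}\label{est}
\widehat F_h(x):=\frac1n\sum_{i=1}^n h\bigl(\log(x/X_i)\bigr)
\end{equation}
is unbiased and satisfies
\begin{equation}\label{dkw}
\PP\Bigl\{\sup_{x>0}|\widehat F_h(x)-F(x)|>t\Bigr\}\le 2e^{-cnt^2}\qquad\text{for all }F,\ n\text{ and }t>0 .
\end{equation}

Without moments only the line $\Re z=1$ is available, and on this line the transform of a discrete law usually comes arbitrarily close to zero. Suppose that $G$ has $K\ge3$ atoms $\sigma_k$ and that the numbers $\log(\sigma_k/\sigma_1)$, $k\geq2$, are rationally independent. By Kronecker's theorem, $\inf_v|\M[G](1+\ii v)|=0$ unless one atom has mass above $1/2$. This happens on a fraction $1-K2^{1-K}$ of the simplex of weights. Division by $\M[G]$ is thus a problem of small divisors.

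We show that almost every choice of weights still gives $G\in\DD$ (Theorem~\ref{thmA}), and we compute the exact order of the risk for non-degenerate laws with two multiplicative generators (Theorem~\ref{thmB}). In the simplest case $\eta$ is uniform on $\{1,a,b\}$ and $\log b/\log a$ is irrational, with convergents $p_j/q_j$. Then
\begin{equation}\label{die}
\RR_n^\circ(G)\asymp\RR_n(G)\asymp\frac1{\sqrt n}\Bigl(1+\sum_{j:\ 3\mid p_j+q_j}\frac{\log\min(n,q_{j+1})}{q_j}\Bigr).
\end{equation}
The series $\sum_j(\log q_{j+1})/q_j$ is Brjuno's, known from the linearisation of holomorphic maps; see Marmi et al.\ (2001). Its alternating version occurs in the study of trigonometric series by Wilton (1933); see also Balazard and Martin (2013). The closest statistical precedent is due to Johnstone and Raimondo (2004), who showed that Diophantine approximation governs the periodic boxcar deconvolution of smooth functions in white noise.

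Section~\ref{sec2} describes the estimators and two general risk bounds. Section~\ref{sec3} contains an inequality of Berry -- Esseen type with no smoothness term. The main theorems are stated in Section~\ref{sec4}. Section~\ref{sec5} gives rates for arbitrary finitely supported laws, and Section~\ref{sec6} decides membership in $\DD$ in explicit examples. The proofs are in Appendix~\ref{app}.

\section{Estimation procedure}\label{sec2}

We work on the logarithmic scale and write $\e(x)=e^{2\pi\ii x}$. The distance from $x$ to $\Z$ is denoted by $\langle x\rangle$. For a finite complex measure $\nu$ on $\R$, with total variation $\|\nu\|$, put
\[
\widehat\nu(v):=\int\e(-vx)\,\nu(dx),\qquad H_\nu(t):=\nu((-\infty,t]),\qquad\rho(\nu):=\sup_t|H_\nu(t)|.
\]
Note that $\rho(\nu*\sigma)\le\|\sigma\|\rho(\nu)$. Let $\mu$ be the law of $\log\eta$ and $M(v):=\widehat\mu(v)=\M[G](1-2\pi\ii v)$. If $\widehat\nu$ vanishes near the origin, then
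\begin{equation}\label{inv}
H_\nu(t)=\int\frac{\widehat\nu(v)}{2\pi\ii v}\,\e(vt)\,dv\qquad\text{in the sense of }L^2(\R).
\end{equation}
Indeed, the two sides have the same derivative, the left one tends to zero at $-\infty$, and the right one is square integrable.

We use the estimator \eqref{est} with $h=H_\nu$, where $\widehat\nu$ approximates $1/M$, or with a limit of such functions. A complex $h$ can always be replaced by its real part. The stochastic error is measured by the norm
\[
N(h):=\sup_{n\ge1}\ \sup_{z_1,\dots,z_n\in\R}\ \frac1{\sqrt n}\,\E\Bigl\|\sum_{i=1}^n\xi_i\,h(\cdot-z_i)\Bigr\|_{L^\infty(\R)},
\]
where the $\xi_i$ are independent and uniform on the unit circle. For every finite measure $\sigma$,
\begin{equation}\label{Nprop}
\|h\|_\infty\le N(h),\qquad N(h*\sigma)\le\|\sigma\|N(h),\qquad N(\widehat\sigma h)\le\|\sigma\|N(h),\qquad N(1)\le1 .
\end{equation}
The third inequality uses the rotation invariance of the $\xi_i$. By Fatou's lemma, $N$ is lower semicontinuous under pointwise convergence.

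\begin{lem}\label{lemU}
\begin{enumerate}
\item Let $|h|\le A$. Suppose that $h$ has variation at most $V$ on $\R$, or is periodic with variation at most $V$ over a period. Then $N(h)\le CA\sqrt{\log(2+V/A)}$ with an absolute constant $C$.
\item For every finite measure $\nu$, $\ \RR_n(G)\le\rho(\nu*\mu-\delta_0)+\pi N(H_\nu)/\sqrt n$.
\item If $h$ is right-continuous, $N(h)<\infty$ and $h*\mu=\I_{[0,\infty)}$, then $G\in\DD$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{pU}.\end{proof}

The lower bounds come from a two-point argument in the spirit of Donoho and Liu (1991).

\begin{lem}\label{lemL}
Let $G$ have an atom of mass $w$, and let $f\neq0$ be a finite complex measure with $f(\R)=0$. Then, with an absolute constant $c>0$,
\[
\RR_n^\circ(G)\ge\frac{c\,\rho(f)}{\|f\|+\sqrt{n/w}\,\|f*\mu\|}.
\]
In particular, $f=\delta_0-\delta_1$ gives $\RR_n^\circ(G)\gtrsim n^{-1/2}$.
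\end{lem}
\begin{proof}See Appendix~\ref{pL}.\end{proof}

\section{A Berry -- Esseen inequality without remainder}\label{sec3}

Smoothing inequalities, including the one of Belomestny, Morozova and Panov (2022), have a remainder involving the continuity of a distribution function. We apply an inequality to the kernel rather than to $F$, and exploit the additive structure of its support. This use of structure is related to Arak's method of triangular functions (Arak and Zaitsev, 1988). Write
\[
\A_T\,\varphi:=\int\varphi(v)\,\frac{T\,dv}{\pi(T^2+v^2)},\qquad T>0 .
\]

\begin{lem}\label{lemBE}
Let $x\in\R^K$, let $D\ge1$ be an integer, and put $L=K\log(2KD)$. There is a set $\mathcal T\subset(0,\infty)$ with at most $CL$ elements, depending only on $x$ and $D$, such that every measure $\nu$ supported on $\mathcal S=\{k\cdot x:\ k\in\Z^K,\ |k|_\infty\le D\}$ satisfies
\[
\rho(\nu)\le C\sum_{T\in\mathcal T}\A_T|\widehat\nu|,\qquad N(H_\nu)\le C\sqrt L\,\rho(\nu).
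\]
The constant $C$ is absolute.
\end{lem}
\begin{proof}See Appendix~\ref{pBE}.\end{proof}

No Diophantine condition on $x$ is needed. We shall combine the lemma with the Landweber polynomials, which also appear in Kaiser (2025a):
\[
\varphi_D(z):=\bar z\sum_{l=0}^{D-1}(1-|z|^2)^l .
\]
For $|z|\le1$ they satisfy
\begin{equation}\label{land}
|\varphi_D(z)|\le\min\Bigl(\sqrt D,\frac1{|z|}\Bigr),\qquad
0\le1-z\varphi_D(z)=(1-|z|^2)^D\le\min\Bigl(1,\frac1{\sqrt D|z|}\Bigr).
\end{equation}

\section{Main results}\label{sec4}

The first theorem says that a generic choice of just two weights is enough for \eqref{dkw}. The positions of the atoms are arbitrary.

\begin{thm}\label{thmA}
Let $\sigma_1,\sigma_2,\dots$ be distinct positive numbers, and let $w_3,w_4,\ldots\ge0$ satisfy $\sum_kk^2w_k<\infty$. Let $G_c$ be a finite positive measure on $(0,\infty)$, possibly zero, with $|\M[G_c](1+\ii v)|=O(\log^{-2}|v|)$ as $|v|\to\infty$. Then for Lebesgue almost every $(w_1,w_2)\in(0,\infty)^2$ the probability law proportional to
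\[
\sum_{k\ge1}w_k\delta_{\sigma_k}+G_c
\]
belongs to $\DD$. In particular, almost every probability law on a given finite subset of $(0,\infty)$ belongs to $\DD$.
\end{thm}
\begin{proof}See Appendix~\ref{pA}.\end{proof}

The second theorem concerns individual laws. Let $a>1$ and $b>0$ be such that $\alpha:=\log b/\log a$ is irrational, with convergents $p_j/q_j$, $j\ge1$. Suppose that $\eta$ takes finitely many values of the form $a^kb^l$, $k,l\in\Z$, and define
\[
P(\theta):=\sum_{k,l}\PP\{\eta=a^kb^l\}\,\e(-k\theta_1-l\theta_2),\qquad\theta\in\T^2=\R^2/\Z^2 .
\]
We call $G$ \emph{non-degenerate} if $\partial_1P$ and $\partial_2P$ are linearly independent over $\R$ at every zero of $P$. The set $\mathcal Z$ of zeros is then finite. It is non-empty exactly when $\inf|M|=0$. For $1\le n\le\infty$ put
\[
B(n):=1+\sum_{\zeta\in\mathcal Z}\sum_{j\ge1}\frac1{q_j}\log\min\Bigl(n,\ q_{j+1},\ \frac1{d_j(\zeta)}\Bigr),\qquad d_j(\zeta):=\langle q_j\zeta_2-p_j\zeta_1\rangle,
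\]
with $1/0=\infty$.

\begin{thm}\label{thmB}
If $G$ is non-degenerate, there are $c,C>0$, not depending on $n$, such that
\[
c\,\frac{B(n)}{\sqrt n}\le\RR_n^\circ(G)\le\RR_n(G)\le C\,\frac{B(n)}{\sqrt n},\qquad n\ge1 .
\]
If $B(\infty)<\infty$, then $G\in\DD$. If $B(\infty)=\infty$, then $\sqrt n\,\RR_n^\circ(G)\to\infty$.
\end{thm}
\begin{proof}See Appendices~\ref{pB1} and~\ref{pB2}.\end{proof}

\begin{rem}
The proof follows this picture. A zero $\zeta$ contributes to the inverse of $\mu$ a mass of order $\e(k\zeta_1+l\zeta_2)/l$ at a point $\log(a^kb^l)$ near the origin. When $(k,l)$ runs through the multiples of $(-p_j,q_j)$, these points move by steps of order $1/q_{j+1}$, and the phase moves by steps $d_j(\zeta)$. As long as both stay nearly constant, the masses add up to a harmonic sum divided by $q_j$.
\end{rem}

\section{Convergence rates}\label{sec5}

By dominated convergence $B(n)=o(\log n)$, so a non-degenerate law loses less than a logarithm. Degenerate laws can lose a power of $n$. The next theorem determines the worst exponent, and shows that the exponent itself can depend on Diophantine approximation.

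\begin{thm}\label{thmC}
Let $K\ge3$.
\begin{enumerate}
\item Every law $G$ supported on $K$ points satisfies
\[
\RR_n(G)\le C\,\bigl(K\log(2Kn)\bigr)^{3/2}\,n^{-1/(2K-2)}
\]
with an absolute constant $C$. The bound is achieved by \eqref{est} with $h=H_\nu$ and $\widehat\nu=\varphi_n(M)$.
\item If $\log\eta$ is binomial with parameters $K-1$ and $1/2$, then $\RR_n^\circ(G)\gtrsim n^{-1/(2K-2)}$.
\item For every $r\in(1/4,1/2)$ there is a three-point law such that $\RR_n(G)\lesssim n^{-r}\log^{3/2}(2n)$ for all $n$, and $\RR_n^\circ(G)\gtrsim n^{-r}$ for infinitely many $n$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{pC}.\end{proof}

\section{The set $\DD$}\label{sec6}

Let $\eta$ take the values $1,a,b$ with probabilities $w_0,w_1,w_2<1/2$. A zero of $P$ corresponds to a triangle with sides $w_0,w_1,w_2$. There are two zeros, $\pm\zeta$, and $G$ is non-degenerate because the triangle is. For equal probabilities $\zeta=(1/3,-1/3)$. Then $d_j=0$ if $3\mid p_j+q_j$ and $d_j=1/3$ otherwise, which gives \eqref{die}.

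\begin{cor}\label{cor}
Let $a>1$, and let $\alpha=\log b/\log a$ be irrational.
\begin{enumerate}
\item The uniform law on $\{1,a,b\}$ belongs to $\DD$ if and only if
\[
\sum_{j:\ 3\mid p_j+q_j}\frac{\log q_{j+1}}{q_j}<\infty .
\]
This holds for almost every $\alpha$ and fails on a dense $G_\delta$ set.
\item If $a$ and $b$ are algebraic, every non-degenerate law belongs to $\DD$. An example is the uniform law on $\{1,2,3\}$.
\item If $w_0,w_1,w_2<1/2$ are rational and not all equal, the law on $\{1,a,b\}$ with these probabilities belongs to $\DD$, whatever $\alpha$ is.
\end{enumerate}
\end{cor}
\begin{proof}See Appendix~\ref{pcor}.\end{proof}

With three or more generators, Theorem~\ref{thmA} shows that the exceptional weights form a null set, but we have no description of that set. We also do not know the optimal logarithmic factor in Theorem~\ref{thmC}.

\appendix
\section{Proofs}\label{app}

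\subsection{Proof of Lemma~\ref{lemU}}\label{pU}

\textbf{1.} The process $n^{-1/2}\sum_i\xi_ih(t-z_i)$ is sub-Gaussian for the pseudometric $d$ given by
\[
d(s,t)^2=\frac1n\sum_i|h(t-z_i)-h(s-z_i)|^2\le2A\,|W(t)-W(s)|.
\]
Here $W$ is the average of the variation functions of the $h(\cdot-z_i)$. It is monotone and increases by at most $V$ on the index set, which is $\R$ or one period. This set has diameter at most $2A$ and is covered by at most $1+2AV/\eps^2$ sets of diameter $\eps$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives the claim.

\textbf{2.} If $\lambda$ is the law of $\log Y$, then $\E\widehat F_h(e^t)=(h*\mu*\lambda)(t)$. For $h=H_\nu$ the bias is therefore at most $\rho(\nu*\mu-\delta_0)$. The signs $\epsilon_i=\operatorname{sign}\Re\xi_i$ satisfy $\E[\xi_i\mid\epsilon_i]=2\epsilon_i/\pi$. Symmetrisation and Jensen's inequality thus give, for right-continuous $h$,
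\begin{equation}\label{sym}
\E\sup_x|\widehat F_h(x)-\E\widehat F_h(x)|\le\pi N(h)/\sqrt n .
\end{equation}

\textbf{3.} The estimator is unbiased, and changing one observation changes it by at most $2N(h)/n$. By \eqref{sym} and the bounded differences inequality, the probability in \eqref{dkw} is at most $\exp(-nt^2/(8N(h)^2))$ for $t\ge2\pi N(h)/\sqrt n$. For smaller $t$, \eqref{dkw} is trivial if $c$ is small enough. \qed

\subsection{Proof of Lemma~\ref{lemL}}\label{pL}

Let $\rho_0=\rho(f)$. After passing to the real or imaginary part and translating, we may assume that $f$ is real and $|H_f(0)|\ge\rho_0/3$. The two norms in the denominator do not increase. Let $g=f*\mu$ and $\mu(\{x_0\})=w$. Define
\[
\lambda_0=\frac{|f|}{2\|f\|}+\frac{|g|*\delta_{-x_0}}{2\|g\|},\qquad\lambda_1=\lambda_0+\eps f,\qquad\eps=\frac1{2(\|f\|+\sqrt{n/w}\,\|g\|)},
\]
with $\lambda_0=|f|/\|f\|$ if $g=0$. Both are probability measures, and we take them as laws of $\log Y$. Since $\lambda_0*\mu\ge w|g|/(2\|g\|)$,
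\[
\chi^2(\lambda_1*\mu,\lambda_0*\mu)\le2\eps^2\|g\|^2/w\le1/(2n).
\]
The total variation distance between the laws of the two samples is thus at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$. The two values of $F(1)$ differ by at least $\eps\rho_0/3$, so Le Cam's inequality gives $\RR_n^\circ\ge\eps\rho_0/12$. \qed

\subsection{Proof of Lemma~\ref{lemBE}}\label{pBE}

The case $x=0$ is trivial. Otherwise let $\Delta=(\mathcal S-\mathcal S)\cap(0,\infty)$, and let $I$ be the set of integers $i$ for which $\Delta$ meets $(2^{i-1},2^{i+1})$. Using one residue class modulo $3$, we find $J\ge|I|/3$ elements of $\Delta$, each more than twice the preceding one. Their $2^J$ subset sums are distinct and have the form $k\cdot x$ with $|k|_\infty\le2DJ$. Hence $2^J\le(4DJ+1)^K$, which implies $|I|\le CL$.

Let $\psi$ be the piecewise linear function with nodes $1/2,1,2$ which equals $1$ at $1$ and vanishes outside $(1/2,2)$. Then $\sum_{i\in\Z}\psi(2^{-i}s)=1$ for $s>0$. With $d=\min\Delta$, the function
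\[
g(s)=(1-|s|/d)_++\sum_{i\in I}\psi(2^{-i}s)
\]
coincides with $\I_{[0,\infty)}$ on $\mathcal S-\mathcal S$. Also $|\widehat g(v)|\le C\sum_{T\in\mathcal T}T/(T^2+v^2)$ for $\mathcal T=\{1/d\}\cup\{2^{-i}:i\in I\}$. For $t\in\mathcal S$,
\[
H_\nu(t)=\int g(t-s)\,\nu(ds)=\int\widehat g(v)\widehat\nu(v)\e(vt)\,dv .
\]
The supremum of $|H_\nu|$ is attained on $\mathcal S$, so the first inequality follows. The second follows from Lemma~\ref{lemU}, since $\|\nu\|\le2(2D+1)^K\rho(\nu)$. \qed

\subsection{Proof of Theorem~\ref{thmA}}\label{pA}

It suffices to treat $w=(w_1,w_2)$ in a compact square $W\subset(0,\infty)^2$. Multiplying all masses by a fixed constant, we may assume that the total mass is at most $1$ on $W$. Let $x_k=\log\sigma_k$ and $\mu_d=\sum_kw_k\delta_{x_k}$, and let $\mu_c$ be the image of $G_c$ under the logarithm. We work with the unnormalised measure $\mu=\mu_d+\mu_c$, since normalisation only multiplies the kernel by a constant. The transforms are $M=M_d+M_c$. Fix $\kappa=4/5$.

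\textbf{1. Averaging over the weights.} Put $s(v)=\sin2\pi v(x_1-x_2)$. For any complex $z$,
\[
\int_W|w_1\e(-vx_1)+w_2\e(-vx_2)+z|^{-1-\kappa}\,dw\le C|s(v)|^{-\kappa}.
\]
Indeed, multiply inside the modulus by $\e(vx_1)$ and integrate over $w_1\in\R$. This gives $C|w_2s(v)+\Im(z\e(vx_1))|^{-\kappa}$, which we then integrate over $w_2$. Choose $v_0>0$ such that $|M|$ and $|M_d|$ are bounded away from zero for $|v|\le2v_0$, uniformly on $W$. Then
\begin{equation}\label{avg}
\int_W\bigl(|M(v)|^{-1-\kappa}+|M_d(v)|^{-1-\kappa}\bigr)dw\le\Omega(v):=C+C|s(v)|^{-\kappa}\,\I\{|v|\ge v_0\}.
\end{equation}
The function $|s|^{-\kappa}$ is periodic and locally integrable, so $\sup_T\A_T\Omega<\infty$.

\textbf{2. The discrete part.} Let $\mu_j=\sum_{k\le2^j}w_k\delta_{x_k}$, with transform $M_j$, and let $\delta=4^{-j}$. For large $j$ we have $|M_j-M_d|\le\delta$. Define $\nu_j$ by $\widehat\nu_j=\varphi_{16^j}(M_j)$. We claim that
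\begin{equation}\label{approx}
|\widehat\nu_j|\le\frac2{|M_d|},\qquad\Bigl|\widehat\nu_j-\frac1{M_d}\Bigr|+|1-M_j\widehat\nu_j|\le\frac{C\delta^\kappa}{|M_d|^{1+\kappa}} .
\end{equation}
If $|M_d|\le2\delta$, then \eqref{land} gives $|\widehat\nu_j|\le1/\delta$, and the sum in \eqref{approx} is at most $4/|M_d|$. If $|M_d|>2\delta$, then $|M_j|\ge|M_d|/2$, and \eqref{land} bounds this sum by $8\delta/|M_d|^2$. The claim follows in both cases.

Apply Lemma~\ref{lemBE} with $K=2^{j+1}$ and $D=2\cdot16^{j+1}$. It bounds
\[
N(H_{\nu_{j+1}}-H_{\nu_j})+\rho(\nu_j*\mu_j-\delta_0)\quad\text{by}\quad C\sqrt L\,4^{-\kappa j}\sum_{T\in\mathcal T}\A_T|M_d|^{-1-\kappa}.
\]
The set $\mathcal T$ does not depend on $w$. By \eqref{avg}, the integral of this bound over $W$ is at most $C(j2^j)^{3/2}4^{-\kappa j}$, which is summable in $j$. So for almost every $w$ the functions $H_{\nu_j}$ converge uniformly to a right-continuous $h_d$ with $N(h_d)<\infty$. Moreover,
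\[
h_d*\mu_d=\lim_jH_{\nu_j}*\mu_j=\I_{[0,\infty)} .
\]

\textbf{3. The continuous part.} Let $\chi_0$ be a smooth function equal to $1$ on $[-v_0,v_0]$ and supported in $(-2v_0,2v_0)$. By the local form of Wiener's lemma there are finite measures $\sigma$ and $\sigma'$ with
\[
\widehat\sigma=\chi_0\,(1/M-1/M_d),\qquad\widehat{\sigma'}=\chi_0M_c/M_d .
\]
Define also
\[
\psi(v)=\frac{1-\chi_0}{2\pi\ii v}\Bigl(\frac1M-\frac1{M_d}\Bigr),\qquad\psi'(v)=\frac{1-\chi_0}{2\pi\ii v}\,\frac{M_c}{M_d},
\]
where the primes are only labels. Both $|1/M-1/M_d|$ and $|M_c/M_d|$ are at most $2|M_c|^\kappa(|M|^{-1-\kappa}+|M_d|^{-1-\kappa})$. Since $2\kappa>1$, the integral of $|M_c(v)|^\kappa\Omega(v)/|v|$ over $|v|\ge v_0$ is finite. By \eqref{avg}, $\psi$ and $\psi'$ are integrable for almost every $w$. Let $g$ and $g'$ be their inverse Fourier transforms, and set $h=h_d+H_\sigma+g$. This function is right-continuous, and $N(h)<\infty$ by \eqref{Nprop} and Lemma~\ref{lemU}.

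Write $\mu_c=\mu_d*\sigma'+\tau$, where $\widehat\tau=(1-\chi_0)M_c$. We have $h_d*\mu_d*\sigma'=H_{\sigma'}$. Also $h_d*\tau=\lim_jH_{\nu_j*\tau}=g'$, by \eqref{inv}, \eqref{approx} and dominated convergence. Thus $h_d*\mu=\I_{[0,\infty)}+H_{\sigma'}+g'$. Since $M(1/M-1/M_d)=-M_c/M_d$, we have $(H_\sigma+g)*\mu=-H_{\sigma'}-g'$. Hence $h*\mu=\I_{[0,\infty)}$, and Lemma~\ref{lemU} applies.

For a fixed finite support, the sum of the bounds in Step 2 is a Borel function of all the weights. The last assertion therefore follows from Fubini's theorem. \qed

\subsection{Proof of Theorem~\ref{thmB}: upper bound}\label{pB1}

Raising all variables to a positive power, we may assume $\log a=1$. Then $M(v)=P(v,\alpha v)$. Constants may depend on $P$ and $\alpha$. With $\eps_j=q_j\alpha-p_j$, we use the standard facts (Khinchin, 1964) that the $\eps_j$ alternate in sign and
\begin{equation}\label{cf}
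|\eps_j|<\frac1{q_{j+1}},\qquad\langle l\alpha\rangle>\frac1{2q_j}\quad(0<|l|<q_j),\qquad q_{j+2}\ge2q_j .
\end{equation}

\textbf{1. Decomposition near a zero.} To an absolutely convergent series $\Phi(\theta)=\sum_{u\in\Z^2}c_u(\Phi)\e(-u\cdot\theta)$ we attach the measure
\[
[\Phi]=\sum_uc_u(\Phi)\,\delta_{t_u},\qquad t_u=u_1+\alpha u_2 .
\]
Its transform is $\Phi(v,\alpha v)$. Products correspond to convolutions, and $[P]=\mu$.

Fix $\zeta\in\mathcal Z$, represented in $[0,1)^2$. Near $\zeta$ we use the coordinates $\theta=\zeta+(s,y+\alpha s)$ and write $P(s,y)$, and similarly for other functions. Let $R_0$ be a large power of $2$. The boxes $|s|,|y|\le2/R_0$ around the zeros are then embedded and disjoint, and on each of them
\[
|P|\asymp|s|+|y|,\qquad|P|\le1/2,\qquad P(s,y)=P(0,y)+sP_1(s,y),
\]
with $P_1$ smooth and non-vanishing. The letters $r,R,S$ will denote powers of $2$ not smaller than $R_0$.

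Call a function a \emph{bump of height $A$ and scale $R$} if it is supported in $|s|,|y|\le1/R$ and its derivatives of order $i\le3$ are $O(AR^i)$. For such a function, integration by parts gives
\begin{equation}\label{bump}
|c_u(\Phi)|\le CAR^{-2}(1+|u|/R)^{-3},\qquad\|[\Phi]\|\le CA .
\end{equation}
Fix a smooth even $\chi:\R\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$. Put
\[
\beta_R=\chi(Rs)\chi(Ry),\qquad\Phi_R=\frac{\beta_{2R}-\beta_{4R}}P,\qquad\Psi_S=\sum_{R_0\le R<S}\Phi_R=\frac{\beta_{2R_0}-\beta_{2S}}P .
\]
Then $\beta_R$ and $\Phi_R$ are bumps of scale $R$ and of heights $1$ and $R$, and $\Phi_R=\Phi_R\beta_R$. Let $B_\zeta$ be defined as $B$, but with the single zero $\zeta$. We shall prove that
\begin{equation}\label{goal}
\rho([\beta_R])\le C/R,\qquad N(H_{[\Psi_S]})\le CB_\zeta(S).
\end{equation}

For $m\in\Z$ let $v_m=m+\zeta_1$, and let $y_m\in[-1/2,1/2)$ be congruent to $\alpha v_m-\zeta_2$ modulo $1$. Then
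\[
\beta_R(v,\alpha v)=\sum_m\chi(R(v-v_m))\,\chi(Ry_m).
\]
Let $b_{R,m}$ be the measure whose transform is the $m$-th term. If $|y_m|<1/R_0$ and $|s|\le1/R_0$, then $|M(v_m+s)|\le1/2$. As $M(0)=1$, this implies $|v_m+s|\ge c(1+|m|)$.

Define $j=j(R)$ by $8q_j\le R<8q_{j+1}$, and abbreviate $p=p_j$, $q=q_j$, $Q=q_{j+1}$, $\eps=\eps_j$, $d=d_j(\zeta)$. We take $R_0$ so large that $q\ge4$. Split
\[
[\beta_R]=b_R'+b_R'',\qquad b_R'=\sum_{|m|<q/2}b_{R,m}.
\]
By \eqref{cf},
\begin{equation}\label{one}
\text{for each $j$, at most one $m$ satisfies $|m|<q_j/2$ and $|y_m|<1/(8q_j)$.}
\end{equation}
So $b'_R$ has at most one non-zero term, and $\rho(b_R')\le C/R$ by \eqref{inv}.

\textbf{2. The measure $b''_R$.} We claim that
\begin{equation}\label{b2}
N(H_{b_R''})\le C\,\Gamma_R/R,\qquad\Gamma_R:=R^{-1/2}+\min\Bigl(\frac1q,\frac1{Rd}\Bigr).
\end{equation}
In \eqref{inv}, replace $1/v$ by $1/v_m$ in the $m$-th term. This changes the integrand by $O(R^{-2})$ in $L^1$, and leaves the function
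\[
\frac{\e(\zeta_1t)\,\widehat\chi(t/R)}{2\pi\ii R}\,\Sigma(t),\qquad\Sigma(t)=\sum_{|m|\ge q/2}\chi(Ry_m)\frac{\e(mt)}{v_m}.
\]
By \eqref{Nprop} it suffices to show $N(\Sigma)\le C\Gamma_R$. Write $\Sigma=\Sigma_1+\Sigma_2$, inserting the factor $1-\chi(8m/Q)$ in $\Sigma_1$ and the factor $\chi(8m/Q)$ in $\Sigma_2$. Poisson summation gives
\begin{equation}\label{poisson}
\chi(Ry_m)=\frac1R\sum_{l\in\Z}\widehat\chi(l/R)\,\e(ly_0)\,\e(lm\alpha).
\end{equation}

\emph{High frequencies.} In $\Sigma_1$, replace $v_m$ by $m$ and drop the restriction $|m|\ge q/2$. By \eqref{one}, the coefficients change by $O(1/Q)=O(1/R)$ in $\ell^1$. By \eqref{poisson}, the result is
\[
\frac1R\sum_l\widehat\chi(l/R)\,\e(ly_0)\,g(t+l\alpha),\qquad g(t)=\sum_{m\neq0}\bigl(1-\chi(8m/Q)\bigr)\frac{\e(mt)}m .
\]
The function $g$ is a sawtooth minus its convolution with an even Schwartz kernel of integral $1$ and width $8/Q$. Such a kernel reproduces linear functions. Hence $|g(t)|\le C(1+Q\langle t\rangle)^{-2}$, and $g$ has variation $O(1)$ over a period. By \eqref{cf}, any $Q$ consecutive multiples of $\alpha$ are $1/(2Q)$-separated modulo $1$, so the sum of $|g(t+l\alpha)|$ over them is $O(1)$. Since $R<8Q$, the displayed function is bounded by $C/R$. It is periodic with variation $O(1)$. Lemma~\ref{lemU} gives $N(\Sigma_1)\le CR^{-1/2}$.

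\emph{Low frequencies.} If $|m|,|m'|<Q/8$ and $|y_m|,|y_{m'}|<1/R$, then
\[
\langle(m-m')p/q\rangle\le\frac2R+\frac{|m-m'||\eps|}q<\frac1q ,
\]
so $q$ divides $m-m'$. All the indices in $\Sigma_2$ therefore lie in one class $m_0+q\Z$, with $|m_0|\le q/2$. By \eqref{poisson}, the numbers $\chi(8m/Q)\chi(Ry_m)$ are the values at the integers of the transform of a measure of norm $O(1)$. Apart from one possible term of size $O(1/q)$, the sum $\Sigma_2$ is the convolution of this measure with
\[
\e(m_0t)\sum_{k\ne0}\frac{\e(qkt)}{v_{m_0}+qk}.
\]
Replacing the denominators by $qk$ changes the coefficients by $O(1/q)$ in $\ell^1$, and turns the series into a sawtooth of height $O(1/q)$. Lemma~\ref{lemU} and \eqref{Nprop} give $N(\Sigma_2)\le C/q$.

If $Rd\ge2q$ there is a better bound. Since $qy_m\equiv p\zeta_1-q\zeta_2+\eps v_m$ modulo $1$, every index in $\Sigma_2$ satisfies $d\le q/R+|\eps v_m|$. Hence $|v_m|\ge dQ/2$. The points $y_m$ with $|m|<Q/8$ are $1/(2Q)$-separated, so there are $O(Q/R)$ indices. Summing absolute values, we get $N(\Sigma_2)\le C/(Rd)$. This proves \eqref{b2}, and with it the first part of \eqref{goal}.

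Now fix $j$ and consider the scales $R<S$ with $j(R)=j$. At most $1+\log_2\min(S,Q,1/d)$ of them satisfy $R<q/d$. The sum of $1/(Rd)$ over the others is at most $2/q$. Since $\|[\Phi_R]\|\le CR$ and $\sum_j1/q_j<\infty$,
\begin{equation}\label{sumb2}
\sum_{R<S}N\bigl(H_{[\Phi_R]*b_R''}\bigr)\le C\sum_{R<S}\Gamma_R\le CB_\zeta(S).
\end{equation}

\textbf{3. The measures $b'_R$.} Here we sum over $R$ before estimating. Let $R(m)$ be the least $R$ with $q_{j(R)}>2|m|$. The index $m$ can contribute to some $b'_R$ only if it lies in $E=\{m:|y_m|<1/R(m)\}$. If $q_{j-1}\le2|m|<q_j$, then $R(m)\ge8q_j$, so by \eqref{one} the set $E$ contains at most one such $m$. Hence
\[
\sum_{m\in E}(1+|m|)^{-1}<\infty .
\]
For $m\in E$ and $S>R(m)$, the measure $\sum_{R(m)\le R<S}[\Phi_R]*b_{R,m}$ has the distribution function $\e(v_mt)U_{m,S}(t)$, where
\[
U_{m,S}(t)=\int\frac{(\beta_{2R(m)}-\beta_{2S})(s,y_m)}{2\pi\ii(v_m+s)P(s,y_m)}\,\e(st)\,ds .
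\]
This is a Schwartz function. With $y=y_m$, the transform of its derivative is
\[
(\beta_{2R(m)}-\beta_{2S})(s,y)\cdot\frac{\chi(R_0s)}{(v_m+s)P_1(s,y)}\cdot\bigl(1-\gamma(s)\bigr),\qquad\gamma(s)=\chi(R_0s)\frac{P(0,y)}{P(s,y)},
\]
where $\gamma=0$ if $y=0$. The first two factors are transforms of functions of $L^1$ norm $O(1)$ and $O((1+|m|)^{-1})$. For $y\neq0$ we have $|\gamma|\le C|y|/(|s|+|y|)$ and $|\gamma'|\le C|y|/(|s|+|y|)^2$. Thus $\|\gamma\|_2^2\le C|y|$ and $\|\gamma'\|_2^2\le C/|y|$. The Carlson -- Beurling inequality $\|\widehat\gamma\|_1^2\le C\|\gamma\|_2\|\gamma'\|_2$ gives $\|\widehat\gamma\|_1\le C$. So $U_{m,S}$ has variation $O((1+|m|)^{-1})$, and Lemma~\ref{lemU} yields
\begin{equation}\label{Um}
N(U_{m,S})\le C(1+|m|)^{-1}.
\end{equation}
Summing over $m\in E$ and adding \eqref{sumb2}, we obtain the second part of \eqref{goal}.

\textbf{4. Conclusion.} Indicate the dependence on the zero by a superscript, and put
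\[
\nu_S=\Bigl[\frac{1-\sum_\zeta\beta^\zeta_{2R_0}}P\Bigr]+\sum_\zeta[\Psi_S^\zeta].
\]
The first function is smooth and does not depend on $S$. Also $\nu_S*\mu-\delta_0=-\sum_\zeta[\beta^\zeta_{2S}]$. By \eqref{goal} and Lemma~\ref{lemU}, $\RR_n(G)\le C/S+CB(S)/\sqrt n$. Take $S\asymp\sqrt n$. Then $B(S)\asymp B(n)$, and the upper bound follows.

Suppose that $B(\infty)<\infty$. The series $\sum_RH_{[\Phi_R]*b''_R}$ converges uniformly by \eqref{sumb2}. The functions $U_{m,S}$ satisfy \eqref{Um} and have uniformly bounded derivatives. By the Arzel\`a -- Ascoli theorem and a diagonal argument, a subsequence of $H_{\nu_S}$ converges locally uniformly. Its limit $h$ is right-continuous, $N(h)\le CB(\infty)$, and $h*\mu=\I_{[0,\infty)}$. Hence $G\in\DD$. \qed

\subsection{Proof of Theorem~\ref{thmB}: lower bound}\label{pB2}

Fix $\zeta\in\mathcal Z$ and $S\asymp\sqrt n$ with $S>R_0$, and let $f=[\Psi_S]$. Then $f(\R)=0$, because $\theta=0$ lies outside the boxes. By \eqref{bump}, $\|f\|\le CS$ and $\|f*\mu\|\le C$. We shall show that
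\begin{equation}\label{low}
\rho(f)\ge cB_\zeta(S)-C .
\end{equation}
The two assertions of Lemma~\ref{lemL} then give $\RR_n^\circ\ge cB_\zeta(n)/\sqrt n$ for every $\zeta$, as well as $\RR_n^\circ\ge c/\sqrt n$. This is the required bound. The last claim of the theorem follows because $B(n)\uparrow B(\infty)$.

\textbf{1. Coefficients.} There is $c_0\ne0$ such that, for $u=(k,l)$ with $l\neq0$ and $|t_u|\le1$,
\begin{equation}\label{coef}
c_u(\Psi_R)=\frac{c_0\,\e(u\cdot\zeta)}l+O\Bigl(\frac1{l^2}+\frac1R\Bigr),\qquad|c_u(\Psi_R)|\le\frac{CR^2}{|l|^3}.
\end{equation}
Asymptotics of this kind are known for the coupling function of dimer models (Kenyon et al., 2006); we need the truncated form. The second bound follows by summing \eqref{bump} over the $\Phi_r$ with $r<R$. For the first, put $t=t_u$ and note that
\[
c_u(\Psi_R)=\e(u\cdot\zeta)\iint\frac{\beta_{2R_0}-\beta_{2R}}{P}\,\e(ts+ly)\,ds\,dy .
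\]
Let $\ell=\lambda_1s+\lambda_2y$ be the linear part of $P$. The numbers $\lambda_1,\lambda_2$ are independent over $\R$. Each $(\beta_{2r}-\beta_{4r})(1/P-1/\ell)$ is a bump of height $1$ and scale $r$. Replacing $P$ by $\ell$ thus costs at most $C\sum_rr^{-2}(1+|l|/r)^{-3}=O(l^{-2})$.

The operator $\partial=\lambda_2\partial_s-\lambda_1\partial_y$ annihilates $\ell$, and $\omega=\partial(\chi(s)\chi(y))/\ell$ is smooth with compact support. Let $\check\omega$ be its inverse Fourier transform. Integration by parts gives
\[
\iint\frac{\beta_{2R_0}-\beta_{2R}}{\ell}\,\e(ts+ly)\,ds\,dy=\frac{\check\omega\bigl(\frac t{2R},\frac l{2R}\bigr)-\check\omega\bigl(\frac t{2R_0},\frac l{2R_0}\bigr)}{2\pi\ii(\lambda_2t-\lambda_1l)} .
\]
The numerator is $\check\omega(0)+O(|l|/R+1/|l|)$, and the denominator has modulus $\asymp|l|$. In the complex coordinate $z=\ell$, the operator $\partial$ is a non-zero multiple of $\partial/\partial\bar z$. So $\check\omega(0)=\iint\omega\ne0$ by the Cauchy -- Pompeiu formula. This proves \eqref{coef}.

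\textbf{2. Almost periodicity of the remainder.} Let $R\le S$, $g=[\Psi_S-\Psi_R]$ and $u\in\Z^2$ with $|u|=O(R)$. Then
\begin{equation}\label{shift}
\sup_t|H_g(t+t_u)-\e(u\cdot\zeta)H_g(t)|\le C|u|/R .
\end{equation}
Indeed, the difference is the distribution function of $\sum_{R\le r<S}[(\e(u\cdot\theta)-\e(u\cdot\zeta))\Phi_r]*[\beta_r]$. The function in the first bracket is a bump of height $|u|$ and scale $r$, and $\rho([\beta_r])\le C/r$ by \eqref{goal}.

\textbf{3. An interval that collects the resonances.} Put $d_j=d_j(\zeta)$ and $L_j=\min(S,q_{j+1},1/d_j)$. Let $j_0$ be a large constant, independent of $S$. The indices with $j<j_0$ or $L_j<q_j^8$ contribute at most a constant $C(j_0)$ to $B_\zeta(S)$. Among the finitely many remaining indices, choose a parity class $J$ with
\begin{equation}\label{J}
\sum_{j\in J}\frac{\log L_j}{q_j}\ge\frac12B_\zeta(S)-C(j_0).
\end{equation}
The $\eps_j$, $j\in J$, have one sign. We assume it is positive; otherwise reverse the intervals below and apply \eqref{shift} to left limits. For $j\in J$ set
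\[
k_j=\lceil L_j^{1/8}\rceil,\qquad u^{(j)}=(-p_j,q_j),\qquad z_j=\sum_{i\in J,\ i<j}k_iu^{(i)},\qquad I_j=(t_{z_j},\,t_{z_j}+k_j\eps_j].
\]
The intervals $I_j$ are adjacent, so their union is an interval $I$. Since $\eps_j,d_j\le1/L_j$, both $k_j\eps_j$ and $k_jd_j$ are at most $2q_j^{-7}$. Also $k_jq_j\le2L_j^{1/4}\le2q_{j+1}^{1/4}$. For large $j_0$ it follows that $I\subset(0,1)$, that the second coordinate $l_j$ of $z_j$ lies in $[0,q_j]$, and that
\[
\Re\,\e\bigl((z_j+ku^{(j)})\cdot\zeta\bigr)\ge1/2\qquad(1\le k\le k_j).
\]
Choose a power of two $R_j\in(L_j^{1/2}/2,L_j^{1/2}]$, so that $R_0\le R_j\le S$. Split $f=[\Psi_{R_j}]+g_j$.

Suppose that $t_u\in I_j$ and $u-z_j=(k',l')$ with $|l'|\le q_{j+1}/2$. The integer $k'q_j+l'p_j=q_j(k'+l'\alpha)-l'\eps_j$ has modulus at most $q_jk_j\eps_j+1/2<1$, and so vanishes. Hence $u=z_j+ku^{(j)}$ with $1\le k\le k_j$. Every other $u$ with $t_u\in I_j$ has second coordinate $|l|\ge L_j/4$, and there is at most one such $u$ for each $l$. By \eqref{coef}, these points carry a mass $O(R_j^2/L_j^2)=O(1/L_j)$ of $[\Psi_{R_j}]$. Therefore
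\[
\Re\frac{[\Psi_{R_j}](I_j)}{c_0}\ge\frac12\sum_{k=1}^{k_j}\frac1{l_j+kq_j}-C\Bigl(\frac1{q_j^2}+\frac{k_j}{R_j}+\frac1{L_j}\Bigr)\ge\frac{\log L_j}{16q_j}-\frac C{q_j}.
\]
By \eqref{goal}, $\rho(g_j)\le CB_\zeta(S)$. Applying \eqref{shift} with $u=k_ju^{(j)}$, we get
\[
|g_j(I_j)|\le2\pi k_jd_j\,\rho(g_j)+Ck_jq_j/R_j\le Cq_j^{-7}B_\zeta(S)+Cq_j^{-2}.
\]
The constants $C$ here do not depend on $j_0$. Summing over $J$ and using \eqref{J}, we find
\[
\frac{2\rho(f)}{|c_0|}\ge\Re\frac{f(I)}{c_0}\ge\Bigl(\frac1{32}-C\sum_{j\ge j_0}q_j^{-7}\Bigr)B_\zeta(S)-C(j_0).
\]
For large $j_0$ this is \eqref{low}. \qed

\subsection{Proof of Theorem~\ref{thmC}}\label{pC}

\textbf{1.} Put
\[
\Lambda(\delta)=\sup_{T>0}\frac1{2T}\operatorname{Leb}\{|v|\le T:\ |M(v)|\le\delta\}.
\]
The Cauchy law is a mixture of symmetric uniform laws, so
\[
\A_T\min\bigl(1,(\sqrt n|M|)^{-1}\bigr)\le\int_0^1\Lambda\bigl((u\sqrt n)^{-1}\bigr)\,du .
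\]
Let $\widehat\nu=\varphi_n(M)$, and apply Lemma~\ref{lemBE} with $D=2n$ to $\nu$ and to $\nu*\mu-\delta_0$. By \eqref{land} and Lemma~\ref{lemU}, a bound $\Lambda(\delta)\le A\delta^\gamma$ with $\gamma<1$ implies
\begin{equation}\label{master}
\RR_n(G)\le\frac{CA}{1-\gamma}\bigl(K\log(2Kn)\bigr)^{3/2}n^{-\gamma/2}.
\end{equation}
The Tur\'an -- Nazarov inequality (Nazarov, 1994) states that a sum $M$ of $K$ exponentials with purely imaginary exponents satisfies $\sup_I|M|\le(A|I|/|E|)^{K-1}\sup_E|M|$ for every interval $I$ and measurable $E\subset I$, with an absolute constant $A$. Since $M(0)=1$, we get $\Lambda(\delta)\le A\delta^{1/(K-1)}$, and \eqref{master} applies.

\textbf{2.} For $v_0\ge1/2$ and real $R\ge4$, define $f$ by $\widehat f(v)=\chi(R(v-v_0))$, with $\chi$ as above. Then $f(\R)=0$ and $\|f\|\le C$. Formula \eqref{inv} at $t=0$ and two integrations by parts give, respectively,
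\begin{equation}\label{window}
\rho(f)\ge\frac c{Rv_0},\qquad\|f*\mu\|\le C\max_{0\le i\le2}\ \sup_{|v-v_0|\le1/R}R^{-i}|M^{(i)}(v)| .
\end{equation}
For the binomial law, $M$ has a zero of order $K-1$ at $v_0=1/2$, so $\|f*\mu\|\lesssim R^{1-K}$. Take $R=4n^{1/(2K-2)}$ in Lemma~\ref{lemL}.

\textbf{3.} Write $r=1/4+1/(2\tau)$ with $\tau>2$. Let $\alpha>0$ have odd partial quotients $a_{j+1}\in[q_j^{\tau-1},3q_j^{\tau-1}]$. Then $q_{j+1}\asymp q_j^\tau$, and \eqref{cf} gives $\langle q\alpha\rangle\ge c|q|^{-\tau}$ for all integers $q\ne0$. By the recurrence for the convergents, every third pair $(p_j,q_j)$ consists of odd numbers. Put $w=1/(2+2\alpha)$, and let $\log\eta$ take the values $-1,0,\alpha$ with probabilities $\alpha w,1/2,w$. Thus
\[
M(v)=\alpha w\,(1+\e(v))+w\,(1+\e(-\alpha v)).
\]

Suppose that $|M(v)|\le\delta$ with $\delta$ small. The real part shows that $v=q/2+s$ and $\alpha v=p/2+s'$, with $p,q$ odd and $s,s'=O(\sqrt\delta)$. Then
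\[
\Im M(v)=2\pi w(s'-\alpha s)+O(\delta^{3/2})=\pi w(q\alpha-p)+O(\delta^{3/2}),
\]
so $\langle q\alpha\rangle\le C\delta$. The integers with this property, including $0$, are $c\delta^{-1/\tau}$-separated. Hence $\Lambda(\delta)\le C\delta^{1/2+1/\tau}$, and \eqref{master} gives the upper bound.

If $p_j$ and $q_j$ are odd, then $M$ and $M'$ are $O(|\eps_j|)=O(q_j^{-\tau})$ at $v_0=q_j/2$. Since $M''$ is bounded, \eqref{window} with $R=4q_j^{\tau/2}$ gives $\|f*\mu\|\le Cq_j^{-\tau}$. For $n=\lfloor q_j^{2\tau}\rfloor$, Lemma~\ref{lemL} yields $\RR_n^\circ\ge cq_j^{-1-\tau/2}\asymp n^{-r}$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{pcor}

\textbf{1.} The criterion follows from Theorem~\ref{thmB}. Almost every $\alpha$ has $q_{j+1}\le q_j^2$ for large $j$, and then the series converges. For each $A$, the set of irrationals where the sum exceeds $A$ is relatively open. It contains all irrationals close enough to any reduced fraction $p/q$ with $q\ge2$ and $3\mid p+q$, and so is dense. Baire's theorem finishes the proof.

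\textbf{2.} We use the following consequence of Baker (1975, Theorem 3.1). For non-zero algebraic $z_1,z_2$ there is $C$ such that
\begin{equation}\label{baker}
|z_1^{-p}z_2^q-1|\ge(2+|p|+|q|)^{-C}\qquad\text{whenever }p,q\in\Z\text{ and }z_1^{-p}z_2^q\ne1 .
\end{equation}
With $z_1=a$ and $z_2=b$, this and \eqref{cf} give $\log q_{j+1}=O(\log(2q_j))$. So $B(\infty)<\infty$.

\textbf{3.} The angles of the triangle with sides $w_0,w_1,w_2$ have rational cosines, so $z_1=\e(\zeta_1)$ and $z_2=\e(\zeta_2)$ are algebraic. If $d_j(\zeta)=0$ for two indices $j$, then both are roots of unity. All three angles are then rational multiples of $\pi$ with rational cosines, and so belong to $\{\pi/3,\pi/2,2\pi/3\}$. This forces the triangle to be equilateral, which is excluded. Hence \eqref{baker} gives $\log(1/d_j)=O(\log(2q_j))$ for all but at most one $j$, and again $B(\infty)<\infty$. \qed

\end{document}
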